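\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Finite active sets and second order convergence of global minima for almost all semilinear control problems with rough state bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small {\bf Abstract:} We study the optimal control of a monotone semilinear elliptic equation on a convex polygon under pointwise control and state constraints. For almost every desired state in $L^2$ and state bounds in $C^s$, $0\le s<2$, in the sense of prevalence, we prove that each stationary point has finitely many active points and satisfies strict complementarity, and that a feasible problem has exactly one global minimum. For $s=2$ finiteness can fail on an open set of data. We then consider the variational discretization with linear elements on quasi-uniform meshes, keeping the state constraints on the whole constraint set. For $s<3/2$ and almost all data, the states of the discrete global minima converge with order $h^2|\ln h|^3$ in $L^2$ and locally in $L^\infty$. If the control bounds are finite, so do the controls in $L^2$. This doubles the known order, and it requires no smallness of the adjoint state, no constraint qualification and no second order condition. Almost all bounds are rough, and the results make no claim about a given smooth bound.}

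\section{Introduction}

The subject of this paper is the nonconvex control problem
\[
(\mathbb P)\quad \min_{u\in U_{ad}} J(u):=\frac12\|y-y_0\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 ,
\]
in which $U_{ad}=\{u\in L^2(\Omega): u_a\le u\le u_b\}$ and the state satisfies
\[
-\Delta y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y_a\le y\le y_b\ \text{ on }K\subset\Omega .
\]
Ahmad Ali, Deckelnick and Hinze \cite{ADH16} showed, under a structural condition on $\phi$, that a stationary point is the unique global minimum if an $L^q$-norm of its adjoint state lies below an explicit threshold. In \cite{ADH18} they assumed this uniformly along a sequence of meshes, took $y_a,y_b\in W^{2,\infty}(\Omega)$, and proved the order $h^{1-\varepsilon}$ for control and state.

In their experiment the state converged much faster, with order $2$ in $L^2$ and about $1.6$ in $L^\infty$. The lower bound was a pyramid and only its apex was active, so they suggested the theory of finitely many state constraints as an explanation. For bounds in $W^{2,\infty}$, however, this situation is atypical: without control constraints the multiplier has no atoms in the interior of $K$, compare \cite{CMV14}. We show that in the classes $C^s$ below this regularity a finite active set is the rule. For almost all data $(y_0,y_a,y_b)\in L^2\times C^s\times C^s$ with $y_a<y_b$ we prove the following.
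\begin{itemize}
\item If $0\le s<2$, every stationary point has a finite active set and satisfies strict complementarity. A feasible problem has a unique global minimum, and this minimum has multipliers (Theorem~\ref{thm:generic}). The limit $s=2$ is sharp (Proposition~\ref{prop:sharp}).
\item If $0\le s<3/2$, the states of the discrete global minima converge with order $h^2|\ln h|^3$ in $L^2$ and locally in $L^\infty$. The controls do so in $L^1$, and in $L^2$ if $u_a,u_b$ are finite. For $3/2\le s<2$ we obtain any order below $1/(s-1)$ (Corollary~\ref{cor:main}).
\end{itemize}
The case $s=0$ is the usual setting of continuous bounds. Nothing is assumed about the solution, and $\phi$ is any increasing function of class $C^2$.

Three restrictions should be kept in mind. The exceptional set is negligible in $C^s$, but it contains familiar problems with constant or smooth bounds, for which we do not improve the known estimates. The constants depend on the individual data. Finally, the discrete constraints have to be imposed on a set that contains the active points. One can take $K$ itself or, if $s<1$, two points per triangle determined by the bounds alone. The mesh nodes are covered only if they include the active points.

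Section~\ref{sec:setting} introduces the problem, a convexified optimality system and the discretization. Section~\ref{sec:generic} treats the active set and Section~\ref{sec:error} the error. In Section~\ref{sec:example} we return to the experiment of \cite{ADH18}.

We comment briefly on earlier work. Optimality conditions for semilinear problems with state constraints are derived in \cite{Cas93}. Error estimates of order almost one in the plane are proved in \cite{DH07,Mey08,CMV14} for linear equations, and in \cite{NPR15} for local minima of semilinear problems with quadratic growth. Brenner \cite{Bre20} lists the better convergence observed in weaker norms as an open problem. For finite sets $K$ see \cite{Cas02,LMV13} and in particular \cite{NW18}, where the state is shown to converge with almost second order in the plane. Finiteness of the active set appears as a hypothesis in \cite{CT10}. The fact that control bounds cut off the point singularities of the adjoint state is exploited in \cite{CT10,BMV18}. Global minima are not unique for all data \cite{Pig20,CH20}.

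Generic regularity is classical for finitely many unknowns \cite{SR79}, also in semi-infinite programming \cite{JZ85}. We borrow Clarke's argument that almost all problems are calm \cite{Cla76}, and the use of Minty's parametrization together with Sard's lemma for Lipschitz maps, as in \cite{Mig76}. The main new step is Lemma~\ref{lem:key}. Its summation over the coordinates of a product space is modelled on Russo's formula \cite{Rus81}. A one-dimensional relative of its conclusion is the local finiteness of the set of vertices of the concave majorant of Brownian motion \cite{Gro83}.

\section{Problem Setting and Discretization}\label{sec:setting}

\subsection{Assumptions}
\begin{itemize}
\item $\Omega\subset\R^2$ is a bounded convex polygon and $K\subset\Omega$ is compact and nonempty.
\item $\alpha>0$, and $-\infty\le u_a<u_b\le\infty$ are constants.
\item $\phi\in C^2(\R)$ and $\phi'\ge0$.
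\item The data $D=(y_0,y_a,y_b)$ belong to the open subset $\mathcal D$ of $L^2(\Omega)\times C(K)^2$ on which $y_a<y_b$.
\end{itemize}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\Pi$ for the pointwise projection onto $[u_a,u_b]$.

\subsection{The State Equation}
Let $W:=H^2(\Omega)\cap H^1_0(\Omega)$. For every $\beta<1$ the embedding
\begin{equation}\label{embed}
W\hookrightarrow C^\beta(\bar\Omega)
\end{equation}
is compact. Hence $L^1(\Omega)$ and the space of measures $\mathcal M(K)$ embed compactly into $W'$. For $p\in L^2(\Omega)$ we define $\la-\Delta p,z\ra:=(p,-\Delta z)$, $z\in W$. If $0\le a\in L^\infty(\Omega)$, then $-\Delta+a$ is an isomorphism $W\to L^2(\Omega)$ and $L^2(\Omega)\to W'$.

We use the standard properties of the control-to-state operator $\G:L^2(\Omega)\to W$, compare \cite{Cas93,ADH18}. It is continuously differentiable and Lipschitz on bounded sets, and it maps weakly convergent sequences to uniformly convergent ones.

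\subsection{The Optimal Control Problem $(\mathbb P)$}
If $(\mathbb P)$ is feasible, it has a global minimum. A \emph{stationary point} is a solution $(u,y,p,\mu)\in U_{ad}\times W\times L^2(\Omega)\times\mathcal M(K)$ of
\begin{gather}
y=\G(u),\qquad u=\Pi(-p/\alpha),\label{oc1}\\
-\Delta p+\phi'(y)p=y-y_0+\mu,\label{oc2}\\
y_a\le y\le y_b\ \text{ on }K,\qquad \la\mu_a,y-y_a\ra=\la\mu_b,y_b-y\ra=0,\label{oc3}
\end{gather}
where $\mu=\mu_b-\mu_a$ is the Jordan decomposition. Its \emph{active set} $A$ consists of the points of $K$ at which $y=y_a$ or $y=y_b$.

In \cite{ADH16} the nonconvexity is controlled by the smallness of $p$. We control it by finitely many Fourier coefficients. Fix an orthonormal basis $(\psi_k)$ of $L^2(\Omega)$ and, for given $n$, put $Py:=((y,\psi_k))_{k\le n}\in\R^n$. Let $U_R:=\{v\in U_{ad}:\|v\|\le R\}$.

\begin{lemma}\label{lem:convex}
For each $R\in\mathbb N$ there is $n=n(R)\in\mathbb N$ with the following property. Let $(u,y,p)$ satisfy \eqref{oc1} and $\|u\|,\|p\|\le R$, and put $F:=-\Delta p+\phi'(y)p$. Then for $v\in U_R$ and $z:=\G(v)-y$,
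\begin{equation}\label{one}
\la F,z\ra+\alpha(u,v-u)\ge-\frac\alpha4\|v-u\|^2-\frac n2|Pz|^2 .
\end{equation}
If $(u',y',p')$ is a second triple of this kind, then
\begin{equation}\label{two}
\frac\alpha2\|u'-u\|^2\le\la F-F',y'-y\ra+n|P(y'-y)|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The left side of \eqref{one} equals
\[
(p+\alpha u,v-u)-\big(p,\phi(y+z)-\phi(y)-\phi'(y)z\big)\ge-c_R\|z\|_{L^\infty}^2 .
\]
For every $\gamma>0$ there is $n$ with $c_R\|z\|_{L^\infty}^2\le\gamma\|z\|_W^2+\frac n2|Pz|^2$ on $W$. Otherwise there would be a bounded sequence in $W$ with maximum norm one whose Fourier coefficients all tend to zero, which contradicts the compactness of \eqref{embed}. Since $\G$ is Lipschitz on $U_R$, a small $\gamma$ gives \eqref{one}. Adding \eqref{one} for the two triples gives \eqref{two}.
\end{proof}

Let $n=n(R)$, $D\in\mathcal D$ and $\xi\in\R^n$. An \emph{$R$-solution for $(D,\xi)$} is a quadruple with $\|u\|,\|p\|,\|\mu\|_{\mathcal M(K)}\le R$ that satisfies \eqref{oc1}, \eqref{oc3} and
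\begin{equation}\label{oc2xi}
-\Delta p+\phi'(y)p=y-y_0+nP^*(Py-\xi)+\mu .
\end{equation}
This is the optimality system for $J_\xi(v):=J(v)+\frac n2|P\G(v)-\xi|^2$. Expanding the squares and using \eqref{one} we find
\begin{equation}\label{saddle}
J_\xi(v)+\la\mu,\G(v)\ra\ge J_\xi(u)+\la\mu,y\ra\qquad\forall\,v\in U_R .
\end{equation}
For $R$-solutions for $(D,\xi)$ and $(D',\xi')$ with the same desired state, \eqref{two} yields
\begin{equation}\label{mono}
\frac\alpha2\|u'-u\|^2\le n(\xi'-\xi)\cdot P(y'-y)+\la\mu-\mu',y'-y\ra .
\end{equation}
Let $\Gamma_D\subset\R^n$ be the set of those $\xi$ for which an $R$-solution exists. It is closed: if $\xi_k\to\xi$, then along a subsequence the states converge uniformly, the measures weakly$^*$ and in $W'$, and hence the adjoint states and controls in $L^2(\Omega)$. For $D'=D$ the last term in \eqref{mono} is nonpositive. The control $u_\xi$ is therefore unique and Lipschitz in $\xi\in\Gamma_D$, and so is
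\[
T_D:\Gamma_D\to\R^n,\qquad T_D(\xi):=n\big(\xi-P\G(u_\xi)\big).
\]
A stationary point with norms at most $R$ is an $R$-solution for $\xi=Py$, and $T_D(Py)=0$. We call $T_D$ \emph{nondegenerate at} $\bar\xi\in\Gamma_D$ if, for some $c>0$,
\begin{equation}\label{nondeg}
\begin{aligned}
\dist(\xi,\Gamma_D)&=o(|\xi-\bar\xi|)&&\text{as }\xi\to\bar\xi,\\
|T_D(\xi)-T_D(\bar\xi)|&\ge c\,|\xi-\bar\xi|&&\text{for }\xi\in\Gamma_D\text{ near }\bar\xi .
\end{aligned}
\end{equation}

\begin{definition}
Let $0<\sigma<2$. A stationary point $(u,y,p,\mu)$ is \emph{$\sigma$-regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $A=\{x_1,\dots,x_m\}$ with $m\ge0$, and $\mu=\sum_l\lambda_l\delta_{x_l}$ with all $\lambda_l\ne0$.
\item[(R2)] If $m\ge1$, then $\min(y-y_a,y_b-y)\ge c\dist(\cdot,A)^\sigma$ on $K$ for some $c>0$.
\item[(R3)] If $m\ge1$, then $u\not\equiv u_a$ and $u\not\equiv u_b$.
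\item[(R4)] For some integer $R>\max(\|u\|,\|p\|,\|\mu\|_{\mathcal M(K)})$, the map $T_D$ is nondegenerate at $Py$.
\end{itemize}
\end{definition}

\subsection{Variational Discretization}
Let $\{\mathcal T_h\}$ be a quasi-uniform family of triangulations of $\Omega$, and let $X_{h0}\subset H^1_0(\Omega)$ be the space of linear finite elements. The discrete state $y_h=\G_h(u)\in X_{h0}$ is defined by
\[
(\nabla y_h,\nabla v_h)+(\phi(y_h),v_h)=(u,v_h)\qquad\forall\,v_h\in X_{h0}.
\]
We have $\|\G_h(u)-\G(u)\|_{L^\infty}\to0$ uniformly on bounded subsets of $L^2(\Omega)$, see \cite{CM02}. Let $K_h\subset K$ be compact sets with $\max_{x\in K}\dist(x,K_h)\to0$. Following \cite{Hin05} we leave the controls undiscretized and consider
\[
(\mathbb P_h)\quad\min_{u\in U_{ad}}\frac12\|\G_h(u)-y_0\|^2+\frac\alpha2\|u\|^2\quad\text{subject to } y_a\le\G_h(u)\le y_b\text{ on }K_h .
\]
A \emph{discrete stationary point} consists of $u_h=\Pi(-p_h/\alpha)$, $y_h=\G_h(u_h)$, $p_h\in X_{h0}$ and $\mu_h\in\mathcal M(K_h)$ such that $(y_h,\mu_h)$ satisfies \eqref{oc3} on $K_h$ and
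\begin{equation}\label{adjh}
(\nabla p_h,\nabla v_h)+(\phi'(y_h)p_h,v_h)=\la y_h-y_0+\mu_h,v_h\ra\qquad\forall\,v_h\in X_{h0}.
\end{equation}

\section{The Active Set for Almost All Data}\label{sec:generic}

Let $\mathcal Q_j$, $j\ge0$, be the set of closed dyadic squares of side $2^{-j}$ that meet $K$, and let $x_Q$ be the centre of $Q$. Choose $\chi\in C_c^\infty((-1,1)^2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^2$. For $Q\in\mathcal Q_j$ put $\chi_Q(x):=\chi(2^j(x-x_Q))$, so that $\sum_{Q\in\mathcal Q_j}\chi_Q\le4$.

Given any $(y_0^\circ,y_a^\circ,y_b^\circ)\in L^2(\Omega)\times C(K)^2$, $\varepsilon>0$ and $0<\kappa<2$, consider the random data
\begin{equation}\label{noise}
\begin{aligned}
y_0&=y_0^\circ+\varepsilon\sum_{k\ge1}k^{-1}g_k\psi_k,\\
y_a&=y_a^\circ+\varepsilon g_0+\varepsilon\sum_{j\ge0}2^{-j\kappa}\sum_{Q\in\mathcal Q_j}g_Q\chi_Q,\\
y_b&=y_b^\circ-\varepsilon g_0-\varepsilon\sum_{j\ge0}2^{-j\kappa}\sum_{Q\in\mathcal Q_j}\tilde g_Q\chi_Q,
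\end{aligned}
\end{equation}
with independent standard normal variables $g_k,g_Q,\tilde g_Q$. Since
\begin{equation}\label{max}
\mathbf E\max_{Q\in\mathcal Q_j}|g_Q|\le c\sqrt{1+j},
\end{equation}
the perturbation converges almost surely in $L^2(\Omega)\times C^s(\bar\Omega)^2$ for $0\le s<\kappa$. Here $C^s$ is the H\"older space if $s$ is not an integer. Our first main result is the following.

\begin{theorem}\label{thm:generic}
With probability one the data \eqref{noise} either lie outside $\mathcal D$ or have both of the following properties.
\begin{itemize}
\item[(a)] Every stationary point is $\sigma$-regular for all $\sigma\in(\kappa,2)$.
\item[(b)] If $(\mathbb P)$ is feasible, it has exactly one global minimum, and this is the control of a stationary point.
\end{itemize}
\end{theorem}

\begin{remark}
A property holds for \emph{almost all} elements of a Banach space, or is \emph{prevalent}, if there is a Radon probability measure under all of whose translates it holds almost surely \cite{HSY92}. In finite dimensions this means Lebesgue almost everywhere, and prevalent sets are dense. The centre in \eqref{noise} is arbitrary. Thus for $0\le s<\kappa$ the conclusion of Theorem~\ref{thm:generic} holds for almost all data in $L^2(\Omega)\times C^s(\bar\Omega)^2$.
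\end{remark}

Give the measures of norm at most $R$ the weak$^*$ topology. The exceptional sets below then arise from Borel subsets of Polish spaces by projections, countable unions and countable intersections. They are analytic and hence universally measurable \cite[Theorem~21.10]{Kec95}, which justifies the uses of Fubini's theorem.

Fix $R$ with $U_R\neq\emptyset$ and $\sigma\in(\kappa,2)$. For $Q\in\mathcal Q_j$ and $r=2^{-j}$ let
\[
Q^*:=\{x\in K: r\le|x-x_Q|_\infty\le5r\}.
\]
Then $\chi_Q=1$ on $Q$ and $\chi_Q=0$ on $Q^*$. Let $\mathcal B_Q$ be the set of pairs $(D,\xi)$ that have an $R$-solution with
\[
y=y_a\ \text{ at a point of }Q\cap K,\qquad y-y_a\le r^\sigma\la\mu_a,\chi_Q\ra\ \text{ at a point of }Q^* .
\]
Define $\mathcal B_Q^0$ in the same way, with the second condition replaced by $\la\mu_a,\chi_Q\ra=0$. We call $(D,\xi)$ \emph{bad} if it lies in infinitely many $\mathcal B_Q$ or in some $\mathcal B_Q^0$, or if the corresponding statement holds for the upper bound.

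\begin{lemma}\label{lem:good}
If $(D,\xi)$ is not bad, then all its $R$-solutions satisfy {\rm(R1)} and {\rm(R2)}.
\end{lemma}
\begin{proof}
It suffices to treat the lower bound. Let $x,x'\in K$ be distinct with $y(x)=y_a(x)$. Choose $r=2^{-j}$ with $2r\le|x-x'|_\infty\le4r$ and $Q\in\mathcal Q_j$ containing $x$. Then $x'\in Q^*$. If $|x-x'|$ is below a threshold independent of $x$, then $(D,\xi)\notin\mathcal B_Q$, and so
\[
(y-y_a)(x')>r^\sigma\la\mu_a,\chi_Q\ra\ge r^\sigma\mu_a(\{x\})\ge0 .
\]
Hence the active points are uniformly separated, and there are finitely many of them. For small $Q\ni x$ we get $\mu_a(\{x\})=\la\mu_a,\chi_Q\ra>0$, because $(D,\xi)\notin\mathcal B^0_Q$. This proves (R1), and the displayed inequality gives (R2) near $A$. Away from $A$, (R2) follows by compactness.
\end{proof}

The next lemma rests on the following observation. To raise the state at one point while it stays in contact at a nearby point, the multiplier has to grow quickly. Its total mass is bounded, so few values of the coefficients allow this.

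\begin{lemma}\label{lem:key}
Fix $y_0\in L^2(\Omega)$ and $\xi\in\R^n$, and let $y_a,y_b$ be given by \eqref{noise}. Then $(D,\xi)$ is bad with probability zero.
\end{lemma}
\begin{proof}
By symmetry we consider only the lower bound. We condition on $g_0$ and on all $\tilde g_Q$, so that $y_b$ is fixed.

\emph{Step 1.} For $a\in C(K)$ define
\[
\Phi(a):=\sup_{\nu_a,\nu_b}\ \inf_{v\in U_R}\big\{J_\xi(v)+\la\nu_a,a-\G(v)\ra+\la\nu_b,\G(v)-y_b\ra\big\},
\]
where $\nu_a,\nu_b\ge0$ and $\nu_a(K)+\nu_b(K)\le R$. The function $\Phi$ is finite, convex, increasing and Lipschitz with constant $R$. For an $R$-solution with lower bound $a$, the infimum is at most $J_\xi(u)$ by feasibility, and it equals $J_\xi(u)$ at $(\mu_a,\mu_b)$ by \eqref{saddle}. Therefore
\begin{equation}\label{subgrad}
\mu_a\in\partial\Phi(a).
\end{equation}
Let $M_Q(a)\ge0$ be the left derivative of $t\mapsto\Phi(a+t\chi_Q)$ at $t=0$. For every $a\in C(K)$ there exists $\nu\in\partial\Phi(a)$, and $M_Q(a)\le\la\nu,\chi_Q\ra$. It follows that
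\begin{equation}\label{mass}
\sum_{Q\in\mathcal Q_j}M_Q(a)\le4R .
\end{equation}

\emph{Step 2.} Fix $Q\in\mathcal Q_j$, put $r=2^{-j}$, and freeze all coefficients except $g_Q$. Consider two values $g<g'$ of $g_Q$ with $R$-solutions $(u,y,p,\mu)$ and $(u',y',p',\mu')$. The lower bounds differ by $t\chi_Q$, where $t=\varepsilon r^\kappa(g'-g)$. Put $M':=\la\mu_a',\chi_Q\ra$. The state $y'$ is feasible for the first problem, so $\la\mu,y'-y\ra\le0$. Moreover $\la\mu',y-y'\ra\le tM'$ by \eqref{oc3}. Thus \eqref{mono} gives
\begin{equation}\label{work}
\frac\alpha2\|u'-u\|^2\le tM' .
\end{equation}
If $y$ touches its lower bound at $x\in Q\cap K$, then
\begin{equation}\label{lift}
(y'-y)(x)\ge t .
\end{equation}
These two inequalities exclude $M'=0$. Hence at most one value of $g_Q$ leads to $\mathcal B_Q^0$, and $\mathbf P(\mathcal B_Q^0)=0$.

Now suppose that both solutions satisfy the conditions defining $\mathcal B_Q$. The two lower bounds agree on $Q^*$, so there is $x'\in Q^*$ with $(y'-y)(x')\le r^\sigma M'$. We combine this with \eqref{lift}, with \eqref{embed} for $\beta=\sigma/2$, and with \eqref{work}:
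\[
t\le r^\sigma M'+c\,r^{\sigma/2}\|u'-u\|\le r^\sigma M'+c\,(r^\sigma M't)^{1/2}.
\]
Consequently $t\le c\,r^\sigma M'$, that is,
\begin{equation}\label{diam}
g'-g\le c\,r^{\sigma-\kappa}M' ,
\end{equation}
with $c$ independent of $Q$ and of the frozen coefficients.

\emph{Step 3.} Let $S\subset\R$ be the set of values of $g_Q$ that lead to $\mathcal B_Q$, and write $M_Q(\zeta)$ for $M_Q(y_a)$ at $g_Q=\zeta$. By \eqref{subgrad} and convexity, $M'\le M_Q(\zeta)$ whenever $g'<\zeta$. So \eqref{diam} bounds the diameter of $S\cap(-\infty,\zeta)$, and
\[
|S\cap(-\infty,\zeta)|\le c\,r^{\sigma-\kappa}M_Q(\zeta)\qquad\forall\,\zeta\in\R .
\]
The standard normal density satisfies $\rho(g)=\int_g^\infty\zeta\rho(\zeta)\,d\zeta$. Hence
\[
\int_S\rho\,dg\le\int_\R|S\cap(-\infty,\zeta)|\,|\zeta|\rho(\zeta)\,d\zeta\le c\,r^{\sigma-\kappa}\int_\R M_Q(\zeta)|\zeta|\rho(\zeta)\,d\zeta .
\]
We integrate over the frozen coefficients, sum over $Q$, and use \eqref{mass} and \eqref{max}:
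\[
\sum_{Q\in\mathcal Q_j}\mathbf P(\mathcal B_Q)\le c\,2^{-j(\sigma-\kappa)}\,\mathbf E\sum_{Q\in\mathcal Q_j}|g_Q|M_Q(y_a)\le c\,2^{-j(\sigma-\kappa)}\sqrt{1+j}.
\]
The right side is summable in $j$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:generic}:}
(a) It suffices to treat one $R$ and one $\sigma$, because (R2) becomes weaker as $\sigma$ grows. Write $y_0=y_0'+P^*\tau$ with $\tau=(\varepsilon g_k/k)_{1\le k\le n}$, and put $D'=(y_0',y_a,y_b)$. Then $\tau$ has a density and is independent of $D'$. By Lemma~\ref{lem:key} and Fubini's theorem, for almost every $D'$ the set of $\xi$ for which $(D',\xi)$ is bad has Lebesgue measure zero.

Fix such a $D'\in\mathcal D$ and extend $T_{D'}$ to a Lipschitz map of $\R^n$ into itself. Let $Z$ consist of the points $\xi\in\Gamma_{D'}$ for which $(D',\xi)$ is bad, those that are not density points of $\Gamma_{D'}$, and those at which the extension has no invertible derivative. By the theorems of Lebesgue and Rademacher and the area formula \cite{EG92}, $T_{D'}(Z)$ is a null set. Thus $\tau\notin T_{D'}(Z)$ almost surely. At every point of $\Gamma_{D'}\setminus Z$ the map $T_{D'}$ is nondegenerate.

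The pairs $(D,\xi)$ and $(D',\xi+\tau/n)$ have the same $R$-solutions, and
\[
T_D(\xi)=T_{D'}(\xi+\tau/n)-\tau .
\]
A stationary point for $D$ with norms less than $R$ satisfies $T_D(Py)=0$. Therefore $Py+\tau/n\notin Z$. This gives (R4), and (R1) and (R2) follow from Lemma~\ref{lem:good}.

If $u_a$ is finite and all coefficients but $g_0$ are fixed, then the state $\G(u_a)$ is feasible with a nonempty active set for at most one value of $g_0$. The same holds for $u_b$. Hence (R3) holds almost surely.

(b) The optimal value $V$ is lower semicontinuous in the data, and hence Borel measurable. For feasible bounds, $y_0\mapsto V-\frac12\|y_0\|^2$ is finite and concave, and every optimal state $\bar y$ provides the supergradient $-\bar y$. Almost surely this function is differentiable in each direction $\psi_k$. All optimal states then have the same Fourier coefficients, so the global minimum $\bar u$ is unique.

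Let $V(t)$ be the optimal value for the bounds $y_a+t$, $y_b-t$. It is increasing in $t$. Because of the coefficient $g_0$, almost surely either $V(0)=\infty$ or $V$ has a finite left derivative at $0$. In the second case put $N(y):=\max_K\max(y_a-y,y-y_b,0)$. For $u\in U_{ad}$ near $\bar u$ we obtain
\[
J(u)\ge V\big(-N(\G(u))\big)\ge J(\bar u)-c\,N(\G(u)).
\]
So $\bar u$ is a local minimum of $J+c\,N\circ\G$ on $U_{ad}$, where $N$ is convex and continuous on $C(K)$. Hence there is $\bar\mu\in c\,\partial N(\bar y)$ with
\[
J'(\bar u)(u-\bar u)+\la\bar\mu,\G'(\bar u)(u-\bar u)\ra\ge0\qquad\forall\,u\in U_{ad}.
\]
With $\bar p$ defined by \eqref{oc2}, this is \eqref{oc1}. Since $N$ vanishes at $\bar y$ and at all functions between $y_a$ and $y_b$, the measure $\bar\mu$ satisfies \eqref{oc3}. \qed

\medskip
The finiteness statement does not extend to $s=2$. The reason is the absence of atoms known from \cite{CMV14}.

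\begin{proposition}\label{prop:sharp}
Let $\phi=0$ and $U_{ad}=L^2(\Omega)$, and let $K$ be a disc. On a nonempty open set of data in $L^2(\Omega)\times C^2(\bar\Omega)^2$ the global minimum has an infinite active set.
\end{proposition}
\begin{proof}
Take $y_0=0$, $y_b=\Lambda\ge3$ and a smooth $y_a$ with $\max_Ky_a=1$ and $y_a=-\Lambda$ on $\partial K$, and consider nearby data. A fixed state equal to $2$ on $K$ is strictly feasible. Hence multipliers exist, and $\|\bar y\|_{L^\infty}$ is bounded independently of $\Lambda$. For large $\Lambda$ only the lower bound can be active, and only in the interior of $K$. We have $\bar\mu\ne0$, since the unconstrained optimal state is close to zero and thus infeasible.

If $A$ were finite, $\bar\mu$ would have an isolated negative atom $x_1$. Then $-\Delta(\bar y-y_a)=-\bar p/\alpha+\Delta y_a$ tends to $+\infty$ at $x_1$. So $\bar y-y_a$ is strictly superharmonic near an interior minimum point, which is impossible.
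\end{proof}

\section{Error Analysis}\label{sec:error}

Throughout this section $D\in\mathcal D$ is fixed and $(\bar u,\bar y,\bar p,\bar\mu)$ is a $\sigma$-regular stationary point with $\bar\mu=\sum_{l=1}^m\bar\lambda_l\delta_{x_l}$. We put
\[
E(h):=h^2|\ln h|^3\quad\text{if }\sigma<\tfrac32,\qquad E(h):=h^\vartheta\quad\text{if }\tfrac32\le\sigma<2,
\]
where $1\le\vartheta<1/(\sigma-1)$ is arbitrary.

\begin{theorem}\label{thm:error}
Suppose that $A\subset K_h$ for small $h$.
\begin{itemize}
\item[(a)] If $\bar u$ is the unique global minimum of $(\mathbb P)$, then $(\mathbb P_h)$ has global minima for small $h$. They are controls of discrete stationary points and converge to $\bar u$ in $L^2(\Omega)$.
\item[(b)] Let $(u_h,y_h,p_h,\mu_h)$ be discrete stationary points with $u_h\to\bar u$ in $L^2(\Omega)$, and let $\Omega_0\subset\subset\Omega$. Then for small $h$,
\begin{align}
\|y_h-\bar y\|+\|y_h-\bar y\|_{L^\infty(\Omega_0)}+\|u_h-\bar u\|_{L^1(\Omega)}&\le c\,E(h),\label{est1}\\
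\|u_h-\bar u\|+\|y_h-\bar y\|_{H^1(\Omega)}&\le c\,h.\label{est2}
\end{align}
If $u_a$ and $u_b$ are finite, then also $\|u_h-\bar u\|\le c\,E(h)$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:generic} this gives our second main result.

\begin{corollary}\label{cor:main}
Let $0\le s<3/2$ and $K_h=K$. For almost all data in $L^2(\Omega)\times C^s(\bar\Omega)^2$ for which $y_a<y_b$ on $K$ and $(\mathbb P)$ is feasible, the global minima of $(\mathbb P_h)$ converge to the unique global minimum of $(\mathbb P)$ and satisfy the estimates of Theorem~\ref{thm:error}(b) with $E(h)=h^2|\ln h|^3$. For $3/2\le s<2$ the same holds with $E(h)=h^\vartheta$ for any fixed $1\le\vartheta<1/(s-1)$.

If $s<1$, one may instead let $K_h$ consist of one maximum point of $y_a$ and one minimum point of $y_b$ on each nonempty set $\bar T\cap K$, $T\in\mathcal T_h$.
\end{corollary}
\begin{proof}
Choose $s<\kappa<\sigma$ close to $s$. Only the last statement needs an argument. Here $\sigma<1$, and $\bar y\in C^\beta(\bar\Omega)$ for some $\beta>\sigma$. By (R2), a point at which the lower bound is active is then a strict local maximum point of $y_a$ on $K$. The upper bound is analogous. Hence $A\subset K_h$ for small $h$.
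\end{proof}

We prepare the proof of Theorem~\ref{thm:error} by a stability result for the continuous optimality system. Enlarging $\sigma$ if necessary, we assume $\sigma>1$. Let $q_l\in L^2(\Omega)$ solve $-\Delta q_l+\phi'(\bar y)q_l=\delta_{x_l}$. If $m=0$, all statements about the points $x_l$ are to be omitted.

\begin{lemma}\label{lem:licq}
If $m\ge1$, there is a closed disc $B\subset\Omega\setminus A$ on which $u_a<\bar u<u_b$. The functions $q_1,\dots,q_m$ are linearly independent on $B$.
\end{lemma}
\begin{proof}
The control $\bar u=\Pi(-\bar p/\alpha)$ is continuous on the connected set $\Omega\setminus A$. By (R3) it takes a value in $(u_a,u_b)$, which gives $B$. A combination $q=\sum_l\nu_lq_l$ belongs to $H^2_{\rm loc}(\Omega\setminus A)$ and satisfies $|\Delta q|\le c|q|$ there. If it vanishes on $B$, it vanishes on $\Omega\setminus A$ by unique continuation \cite[Section~17.2]{Hor85}. Then $\sum_l\nu_l\delta_{x_l}=0$.
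\end{proof}

\begin{proposition}\label{prop:stab}
Let $0<\theta<1/(\sigma-1)$. Suppose that $(u_k,y_k,p_k)$ satisfy \eqref{oc1} and
\[
-\Delta p_k+\phi'(y_k)p_k=y_k-y_0+\mu_k+f_k,
\]
and that $(y_k-e_k,\mu_k)$ satisfy \eqref{oc3} on compact sets $K_k$, where $A\subset K_k\subset K$ and $\mu_k\in\mathcal M(K_k)$. Let $L_k$ be the Lipschitz constant of $e_k$ on $K$. If the measures $\mu_k$ are bounded and
\[
d_k:=\|u_k-\bar u\|\to0,\qquad \epsilon_k:=\|f_k\|_{W'}+\|e_k\|_{C(K)}+L_k^\theta\to0,
\]
then $d_k\le c\,\epsilon_k$ for large $k$.
\end{proposition}
\begin{proof}
\emph{Step 1: convergence of the multipliers.} Since $y_k-e_k\to\bar y$ uniformly on $K$, the supports of $\mu_k$ shrink to $A$, and $\mu_k$ has one sign near each $x_l$. Let $\lambda_{k,l}$ be its signed mass near $x_l$. If $\lambda_k\to\lambda$ along a subsequence, then $\mu_k\to\sum_l\lambda_l\delta_{x_l}$ in $W'$, and $p_k\to p:=\bar p+\sum_l(\lambda_l-\bar\lambda_l)q_l$ in $L^2(\Omega)$. From $\bar u=\Pi(-p/\alpha)$ we get $p=\bar p$ on $B$, so $\lambda=\bar\lambda$ by Lemma~\ref{lem:licq}. Thus $\lambda_k\to\bar\lambda$ and $p_k\to\bar p$ for the whole sequence. By (R1), $\mu_k$ is nonzero near every $x_l$ for large $k$.

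\emph{Step 2: reduction to the points $x_l$.} Choose $\beta<1$ with $2\beta>\sigma$ and $\beta\ge\theta(\sigma-1)$. Suppose that the lower bound is active at $x_l$, the other case being analogous. Let $x$ be a point of the support of $\mu_k$ near $x_l$, and put $\varrho:=|x-x_l|$ and $w:=y_k-e_k-\bar y$. Then $w(x_l)\ge0$, whereas $w(x)=(y_a-\bar y)(x)\le-c_0\varrho^\sigma$ by (R2). Using \eqref{embed} we obtain
\[
w(x_l)+c_0\varrho^\sigma\le w(x_l)-w(x)\le c\,d_k\varrho^\beta+L_k\varrho .
\]
It follows that $0\le w(x_l)\le c\varrho^\beta$ and
\[
\varrho^\beta\le c\,d_k^{\beta/(\sigma-\beta)}+c\,L_k^{\beta/(\sigma-1)}\le o(d_k)+c\,L_k^\theta .
\]
Since $\|\delta_x-\delta_{x_l}\|_{W'}\le c\varrho^\beta$, we conclude that
\begin{equation}\label{lump}
\Big\|\mu_k-\sum_l\lambda_{k,l}\delta_{x_l}\Big\|_{W'}+\max_l|(y_k-\bar y)(x_l)|\le c\big(\|e_k\|_{C(K)}+L_k^\theta\big)+o(d_k).
\end{equation}
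Note that $f_k$ does not appear on the right.

\emph{Step 3: comparison with an $R$-solution.} Take $R$ from (R4) and put $\bar\xi:=P\bar y$. By \eqref{nondeg} there are $\xi_k\in\Gamma_D$ with $|\xi_k-Py_k|=o(d_k)$. Let $(u_k',y_k',p_k',\mu_k')$ be an $R$-solution for $(D,\xi_k)$. Then
\begin{equation}\label{prime}
\|u_k'-\bar u\|\le c\,|\xi_k-\bar\xi|\le c\,d_k .
\end{equation}
Steps 1 and 2 apply to this sequence as well, with $e_k'=0$ and $f_k'=nP^*(Py_k'-\xi_k)\to0$.

Put $z:=y_k'-y_k$ and $\nu:=\lambda_k-\lambda_k'$, and define $F_k,F_k'$ as in Lemma~\ref{lem:convex}. Subtracting the adjoint equations and using \eqref{lump} for both sequences, we find
\begin{equation}\label{diff}
F_k-F_k'=-z-nP^*Pz+\sum_l\nu_l\delta_{x_l}+r_k,\qquad \|r_k\|_{W'}+\max_l|z(x_l)|\le\omega_k,
\end{equation}
with $\omega_k=c\,\epsilon_k+o(d_k)$. For large $k$ we have $\|u_k\|,\|p_k\|\le R$. Inserting \eqref{diff} into \eqref{two} gives
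\begin{equation}\label{energy}
\|u_k'-u_k\|^2\le c\,\omega_k\big(|\nu|+\|u_k'-u_k\|\big).
\end{equation}
To bound $\nu$, observe that $q:=p_k-p_k'$ satisfies
\[
-\Delta q+\phi'(\bar y)q=F_k-F_k'+(\phi'(\bar y)-\phi'(y_k))q+(\phi'(y_k')-\phi'(y_k))p_k' .
\]
Since $y_k\to\bar y$ uniformly, \eqref{diff} implies
\begin{equation}\label{q}
\Big\|q-\sum_l\nu_lq_l\Big\|\le c\big(\|u_k'-u_k\|+\omega_k\big)+o(1)|\nu| .
\end{equation}
Both $p_k$ and $p_k'$ converge to $\bar p$ in $L^2(\Omega)$. So the subset of $B$ on which $u_k$ or $u_k'$ equals a control bound has measure tending to zero. On the rest of $B$ we have $q=\alpha(u_k'-u_k)$. Hence $\|q\|_{L^1(B)}\le c\|u_k'-u_k\|+o(1)\|q\|$. Lemma~\ref{lem:licq} and \eqref{q} now yield
\[
|\nu|\le c\Big\|\sum_l\nu_lq_l\Big\|_{L^1(B)}\le c\big(\|u_k'-u_k\|+\omega_k\big)+o(1)|\nu| .
\]
With \eqref{energy} we arrive at $\|u_k'-u_k\|\le c\,\omega_k$.

\emph{Step 4: conclusion.} We have $T_D(\bar\xi)=0$ and
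\[
|T_D(\xi_k)|\le n|\xi_k-Py_k|+n|Pz|\le c\,\epsilon_k+o(d_k).
\]
By \eqref{nondeg} and \eqref{prime}, $\|u_k'-\bar u\|$ satisfies a bound of the same form. Therefore $d_k\le\|u_k-u_k'\|+\|u_k'-\bar u\|\le c\,\epsilon_k+o(d_k)$, and the last term can be absorbed.
\end{proof}

We also need some estimates for the Ritz projection $R_h$ onto $X_{h0}$. Put $\ell:=|\ln h|\ge4$ and let $\ell'$ be the conjugate exponent. For $z=(-\Delta)^{-1}g\in W$ it is well known that
\begin{equation}\label{ritz}
\|z-R_hz\|+h\|z-R_hz\|_{H^1(\Omega)}+h\|z-R_hz\|_{L^\infty(\Omega)}\le c\,h^2\|g\| .
\end{equation}
For $\Omega_0\subset\subset\Omega_1\subset\subset\Omega$ and the Lagrange interpolation operator $I_h$, \cite[Theorem~5.1]{SW77} gives
\begin{equation}\label{SW}
\|z-R_hz\|_{L^\infty(\Omega_0)}\le c\,\ell\,\|z-I_hz\|_{L^\infty(\Omega_1)}+c\,\|z-R_hz\| .
\end{equation}
The constant in the interior $W^{2,t}$-estimate grows linearly in $t\ge4$. Taking $t=\ell$, so that $h^{-2/t}$ is bounded, we obtain
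\begin{align}
\|z-I_hz\|_{L^\infty(\Omega_1)}+h\|\nabla(z-I_hz)\|_{L^\infty(\Omega_1)}&\le c\,h^2\ell\,\|g\|_{L^\ell},\label{interp}\\
\|z-R_hz\|_{L^\infty(\Omega_0)}&\le c\,h^2\ell^2\|g\|_{L^\ell}.\label{local}
\end{align}
Finally, the Green function of $\Omega$ lies between $0$ and $\frac1{2\pi}\ln(\operatorname{diam}\Omega/|x-x'|)$. Hence $(-\Delta)^{-1}$ maps measures to $L^\ell$, and $L^{\ell'}$ to $L^\infty$, with norm at most $c\,\ell$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:error}:}
\emph{Step 1: discrete minima and multipliers.} By Lemma~\ref{lem:licq} there is a bounded function $v$ supported in $B$ such that $z:=\G'(\bar u)v$ satisfies $z(x_l)=(q_l,v)=-\operatorname{sign}\bar\lambda_l$. If $m=0$, take $v=0$. For small $t>0$ we have $u^t:=\bar u+tv\in U_{ad}$, and both $\G(u^t)$ and $\bar y+tz$ lie strictly between $y_a$ and $y_b$ on $K$.

Each such $u^t$ is feasible for $(\mathbb P_h)$ if $h$ is small. So $(\mathbb P_h)$ has global minima, and the upper limit of the optimal values is at most $J(\bar u)$. Weak limits of discrete minima are feasible for $(\mathbb P)$. In the situation of (a) they equal $\bar u$ by lower semicontinuity. The norms converge as well, so the convergence is strong.

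For any admissible controls $u_h\to\bar u$ put $z_h:=\G_h'(u_h)(u^t-u_h)$ with $t$ fixed. By \eqref{ritz}, the operators $\G_h'(u_h):L^2(\Omega)\to C(\bar\Omega)$ are uniformly bounded, and $\G_h(u_h)+z_h\to\bar y+tz$ uniformly. This is the linearized Slater condition for $(\mathbb P_h)$ with a uniform margin $\gamma>0$. Hence the discrete minima have multipliers \cite[Theorem~5.2]{Cas93}, which proves (a).

In the situation of (b), \eqref{adjh} and \eqref{oc3} give
\[
0\le(p_h+\alpha u_h,u^t-u_h)\le c+\la\mu_h,z_h\ra\le c-\gamma\|\mu_h\|_{\mathcal M(K)} .
\]
Thus $\mu_h$ is bounded. Next we test \eqref{adjh} with $\G_h'(u_h)p_h$ and with $p_h$, and use the discrete Sobolev inequality $\|p_h\|_{L^\infty}^2\le c\,\ell\|\nabla p_h\|^2$. This yields
\begin{equation}\label{bounds}
\|\mu_h\|_{\mathcal M(K)}+\|p_h\|\le c,\qquad\|p_h\|_{L^\infty}+\|u_h\|_{L^\infty}\le c\,\ell .
\end{equation}

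\emph{Step 2: a solution of a perturbed continuous system.} We may assume that $\Omega_0$ is an open neighbourhood of $K$. Put $b_h:=y_h-y_0-\phi'(y_h)p_h$, which is bounded in $L^2(\Omega)$, and define
\[
\hat p:=(-\Delta)^{-1}(b_h+\mu_h),\qquad\hat u:=\Pi(-\hat p/\alpha),\qquad\hat y:=\G(\hat u),\qquad e:=\hat y-y_h .
\]
For $z=(-\Delta)^{-1}g$, equation \eqref{adjh} shows that
\begin{equation}\label{dual}
(\hat p-p_h,g)=\la b_h+\mu_h,z-R_hz\ra .
\end{equation}
From \eqref{ritz} and \eqref{local} we infer
\begin{equation}\label{phat}
\|\hat p-p_h\|\le c\,h,\qquad\|\hat p-p_h\|_{L^{\ell'}}\le c\,h^2\ell^2 ,
\end{equation}
and the same bounds hold for $\hat u-u_h$.

Let $y^h:=(-\Delta)^{-1}(u_h-\phi(y_h))$, so that $y_h=R_hy^h$. By \eqref{ritz}, \eqref{local} and \eqref{bounds},
\[
\|y^h-y_h\|\le c\,h^2,\qquad\|y^h-y_h\|_{L^\infty(\Omega_0)}\le c\,h^2\ell^3 .
\]
The difference $w:=\hat y-y^h$ solves
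\[
-\Delta w+aw=\hat u-u_h+\phi(y_h)-\phi(y^h),\qquad a:=\int_0^1\phi'(y^h+tw)\,dt\ge0 .
\]
The comparison principle and \eqref{phat} give $\|w\|_{L^\infty}\le c\,h^2\ell^3$. Moreover $\|\Delta\hat y\|_{L^\ell}\le c\,\ell$. We use these bounds on a slightly larger subdomain, apply \eqref{interp} to $\hat y$, and apply an inverse estimate to $I_h\hat y-y_h$. The result is
\begin{equation}\label{e}
\|e\|+\|e\|_{L^\infty(\Omega_0)}+h\|\nabla e\|_{L^\infty(\Omega_0)}\le c\,h^2\ell^3 .
\end{equation}

\emph{Step 3: the estimates \eqref{est1} and \eqref{est2}.} The triple $(\hat u,\hat y,\hat p)$ satisfies \eqref{oc1}, the pair $(\hat y-e,\mu_h)$ satisfies \eqref{oc3} on $K_h$, and
\[
-\Delta\hat p+\phi'(\hat y)\hat p=\hat y-y_0+\mu_h+f,\qquad f:=\phi'(\hat y)\hat p-\phi'(y_h)p_h-e .
\]
By \eqref{bounds}, \eqref{phat} and \eqref{e} we have $\|f\|_{L^1}\le c\,h^2\ell^3$ and $\hat u\to\bar u$, and the Lipschitz constant of $e$ on $K$ is at most $c\,h\ell^3$. We apply Proposition~\ref{prop:stab} along arbitrary sequences $h\to0$, with $\theta>2$ if $\sigma<3/2$ and with $\theta>\vartheta$ otherwise. This gives
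\begin{equation}\label{uhat}
\|\hat u-\bar u\|+\|\hat y-\bar y\|_W\le c\big(h^2\ell^3+(h\ell^3)^\theta\big)\le c\,E(h).
\end{equation}
Together with \eqref{phat} and \eqref{e}, this proves \eqref{est1} and $\|u_h-\bar u\|\le c\,h$. The rest of \eqref{est2} follows from \eqref{ritz} and $\|y^h-\bar y\|_W\le c(\|u_h-\bar u\|+\|y_h-\bar y\|)$.

\emph{Step 4: finite control bounds.} Let $\mu_h^l$ be the part of $\mu_h$ near $x_l$. By Step 1 of the proof of Proposition~\ref{prop:stab}, it has one sign, its mass tends to $\bar\lambda_l\ne0$, and its support shrinks to $x_l$. In a fixed neighbourhood of $x_l$,
\begin{equation}\label{log}
\hat p(x)=-\frac1{2\pi}\int\ln|x-x'|\,d\mu_h^l(x')+O(1)
\end{equation}
uniformly in $h$. The logarithm has bounded mean oscillation. So on each triangle $T$ in this neighbourhood the mean value $\hat p_T$ satisfies $\|\hat p-\hat p_T\|_{L^2(T)}\le c\,h$. An inverse estimate and \eqref{phat} give $|p_h-\hat p_T|\le c$ on $T$. In view of \eqref{log} there is $\varrho>0$ such that, for small $h$, both $\hat u$ and $u_h$ equal the same control bound on the disc $B_\varrho(x_l)$.

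If $g\in L^2(\Omega)$ vanishes on these discs, then $z=(-\Delta)^{-1}g$ is harmonic in them. By \eqref{SW}, $|z-R_hz|\le c\,h^2\ell\|g\|$ on the support of $\mu_h$. Now \eqref{dual} bounds the $L^2$-norm of $\hat p-p_h$ outside the discs by $c\,h^2\ell$. Hence $\|\hat u-u_h\|\le c\,h^2\ell$, and \eqref{uhat} completes the proof. \qed

\begin{remark}\label{rem:cert}
In Theorem~\ref{thm:error}, condition (R4) can be replaced by the criterion of \cite{ADH16}. Suppose that $|\phi''|\le M(\phi')^{1/r}$ with $r>1$, and that $\gamma:=\|\bar p\|_{L^q}/\eta(\alpha,r)<1$, with $q=\frac{3r-2}{r-1}$ and $\eta$ as in \cite[(3.6)]{ADH16}. The continuous version of \cite[(3.11)]{ADH16} states that
\[
\big|\big(\bar p,\phi(y+z)-\phi(y)-\phi'(y)z\big)\big|\le\frac\gamma2\big(\|z\|^2+\alpha\|v-u\|^2\big)
\]
for $y=\G(u)$ and $y+z=\G(v)$. For $p,p'$ close to $\bar p$ in $L^2(\Omega)$ we may therefore replace \eqref{two} by
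\[
c\|u'-u\|^2\le\la F-F',y'-y\ra+\|y'-y\|^2 .
\]
Step 3 in the proof of Proposition~\ref{prop:stab} then works with $n=0$ and with $(\bar u,\bar y,\bar p,\bar\mu)$ as the comparison solution, and Step 4 of that proof is not needed.
\end{remark}

\section{The Numerical Example Revisited}\label{sec:example}

The experiment in \cite{ADH18}, which originates in \cite{NPR15}, has $\Omega=(0,1)^2$, $\phi(y)=y^3$, $\alpha=10^{-2}$, $y_0=-1$, no control bounds and
\[
y_a(x)=-\tfrac12\big(|x_1-\tfrac12|+|x_2-\tfrac12|\big).
\]
There is no upper state bound, so we let $y_b$ be a large constant. For $K$ we take a square concentric with $\Omega$.

The computations reported there indicate that the criterion in Remark~\ref{rem:cert} holds, and that the centre $\tilde x$ is the only active point and carries a nonzero multiplier. We do not prove these facts. If they are accepted, then (R1) holds, and (R3) is trivial. Uniqueness and symmetry give $\nabla\bar y(\tilde x)=0$, so (R2) holds with $\sigma=1$. Since $\tilde x$ is a node of all meshes used, the set of nodes in $K$ is an admissible choice of $K_h$.

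Theorem~\ref{thm:error} then yields the order $h$ for the control in $L^2$ and the state in $H^1$, and the order $h^2|\ln h|^3$ for the state in $L^2$ and locally in $L^\infty$. The first three of these agree with the measured rates. The last suggests that the measured value $1.6$ reflects logarithmic factors in a second order error.

\end{document}
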